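# How Effective Are $k$ Points? The Loss of the k²U Test and Optimal Linear Schedulability Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k²U framework of Chen, Huang, and Liu analyzes the $k$-th task of a fixed-priority system at only $k$ time points: its deadline and the last releases of the higher-priority tasks. We ask how much processor speed this costs relative to exact time-demand analysis, and whether other choices cost less. We consider preemptive rate-monotonic scheduling of implicit-deadline sporadic tasks on one processor.

If the demand at the $k$ points is evaluated exactly, the worst-case loss is $6/5$. For the k²U test itself, which overestimates this demand, the worst-case loss is a constant $\kappa=1.226\ldots$, which we characterize by an extremal problem over Farey fractions.

We then consider all sufficient tests that accept when one of $N$ linear inequalities in the execution times holds, with coefficients determined by the periods. If the number of tasks is unrestricted, the optimal worst-case loss is exactly $1/(2^{1-1/N}-1+(\ln 2)/N)$. As $N\to\infty$, already $O(\log N)$ tasks force a loss of $1+(\ln 2-o(1))/N$. An exact test needs $2^{k-1}$ inequalities in the worst case.

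## 1 Introduction

Admission control and design optimization for real-time systems call for schedulability conditions that are both short and accurate. The reference for accuracy is time-demand analysis (TDA) [10]. It declares a constrained-deadline task $\tau_k$, with higher-priority tasks $\tau_1,\dots,\tau_{k-1}$, schedulable if and only if

$$\exists t\in(0,D_k]:\qquad C_k+\sum_{i<k}\left\lceil \frac{t}{T_i}\right\rceil C_i\le t. \tag{1}$$

Here $C_i$, $T_i$, and $D_i$ are the execution time, period, and relative deadline of $\tau_i$. For fixed periods, Eq. (1) is a disjunction of pseudo-polynomially many linear inequalities in the execution times.

The k²U framework [4] replaces them by $k$ inequalities. It sets $t_i=\lfloor D_k/T_i\rfloor T_i$ and $t_k=D_k$, reindexes the higher-priority tasks by non-decreasing $t_i$, and checks whether

$$\exists j\le k:\qquad C_k+\sum_{i<k}\left\lfloor\frac{D_k}{T_i}\right\rfloor C_i+\sum_{i<j}C_i\le t_j. \tag{2}$$

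The hyperbolic and utilization bounds of [4] are derived from such *$k$-point effective* tests.

In this paper, we measure how effective the points are. The usual speed-up factor, taken with respect to EDF, cannot do this. For constrained deadlines and deadline-monotonic priorities, it is $1.76322$ for both the hyperbolic bound and TDA [4]. We therefore compare a test directly with TDA. The *loss* of a test is the factor by which the processor must be accelerated so that the test accepts every system that was schedulable.

**Related Work.** Lee et al. [9] use the last releases to compute utilization bounds. The bounds of Liu and Layland [11] and Bini et al. [2] have worst-case loss $1/\ln2\approx1.443$. Since Eq. (2) accepts whenever they do [4], its loss is at most $1/\ln 2$. We know of no better earlier guarantee. A later report on k²U [5] automates the choice of the parameters and leaves open whether other choices are more effective.

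Manabe and Aoyagi [12] and Bini and Buttazzo [1] show that $2^{k-1}$ points, computed from the periods, give an exact test. The approximation scheme of Fisher and Baruah [8] achieves loss $1+\varepsilon$ with $O(k/\varepsilon)$ linear inequalities per task. Exact analysis is NP-hard [7]. Our lower bounds need no complexity assumption, and they allow unlimited time for computing the inequalities from the periods.

Some of our ingredients are known. The task sets in Lemma 3 are those of Liu and Layland. Viewing periods through $\log_2T_i \bmod 1$ is due to Burchard et al. [3], whose utilization bound has the same limiting form as $1/\rho_N$ below. It is also known that the first half of the window in Eq. (1) can be skipped (see, e.g., [6]), and geometric grids are a standard approximation device.

**Contributions.** We prove the following for rate-monotonic (RM) scheduling of implicit-deadline sporadic tasks on one processor. The coefficients of a test may depend on the periods, but not on the execution times.

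1. Checking Eq. (1) only at $t_1,\dots,t_k$ has worst-case loss exactly $6/5$, for every $k\ge3$ (Theorem 1).
2. Over all $k$, the worst-case loss of Eq. (2) is a constant $\kappa$ given by an explicit extremal formula, with $1.226<\kappa<1.227$ (Theorem 2).
3. Over all $k$, the optimal worst-case loss is $2^{1/N}$ for $N$ test points. For $N$ arbitrary linear inequalities, it is
$$\rho_N=\frac1{2^{1-1/N}-1+(\ln2)/N}$$
(Theorem 3). The case $N=1$ gives the constant of Liu and Layland.
4. As $\varepsilon\to0$, loss $1+\varepsilon$ takes $(\ln2+o(1))/\varepsilon$ inequalities in the worst case, provided that $k\ge70\log_2(1/\varepsilon)$ (Theorem 4). Loss $1$ takes $2^{k-1}$ inequalities, so the count in [1], [12] is optimal (Theorem 5).
5. For all large $k$, there are periods for which every choice of the parameters of a $k$-point effective test has loss above $1.07$ (Theorem 6). We do not claim that this last constant is tight.

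## 2 Task and Test Models

We consider sporadic tasks $\tau_1,\dots,\tau_k$ with implicit deadlines and periods $T_1\le\dots\le T_k=D$. They are scheduled preemptively on one processor, in this priority order. Let $U_i=C_i/T_i$ and $\mathbf C=(C_1,\dots,C_k)$, and define

$$W_h(t)=\sum_{i\le h}\left\lceil\frac t{T_i}\right\rceil C_i,\qquad s_h(\mathbf C)=\min_{0<t\le T_h}\frac{W_h(t)}t .$$

We write $W=W_k$ and $s=s_k$. By [10], the tasks $\tau_1,\dots,\tau_h$ are schedulable at speed $v$ if and only if $s_1,\dots,s_h\le v$.

Each minimum is attained at a multiple of a period. Hence $s_h$ is the minimum of finitely many linear forms in $\mathbf C$, and it is continuous. We allow zero execution times as limits of positive ones.

**Definition 1.** For given periods, a *linear test of size $N$* consists of linear forms $L_1(\mathbf C),\dots,L_N(\mathbf C)$. It accepts $\tau_k$ at speed $v$ if $\min_jL_j(\mathbf C)\le v$. It is *safe* if, for all positive $\mathbf C$ and all speeds at which $\tau_1,\dots,\tau_{k-1}$ are schedulable, it accepts only when $\tau_k$ is schedulable. It is a *point test* if each $L_j$ equals $W(t)/t$ for some fixed $t\in(0,D]$.

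Every point test is safe. As in [4], a test may rely on the higher-priority tasks having been verified already.

**Definition 2.** The *loss* of a linear test is

$$\Lambda=\sup_{\mathbf C\ge0,\ \mathbf C\ne0}\ \frac{\min_jL_j(\mathbf C)}{\max_hs_h(\mathbf C)} .$$

A safe test with loss $1$ is *exact*. The *worst-case loss* of a rule that builds a test from the periods is the supremum of its loss over all periods.

## 3 Analysis Flow

All our upper bounds compare a test with $s$, which is at most the denominator in Definition 2. They start from the following lemma.

**Lemma 1.** *For $t,x>0$, we have $W(t)\le\lceil t/x\rceil W(x)$. The minimum that defines $s$ is attained at some $t^*\in(D/2,D]$.*

**Proof.** With $n=\lceil t/x\rceil$, we have $\lceil t/T_i\rceil\le\lceil nx/T_i\rceil\le n\lceil x/T_i\rceil$. In particular, doubling $t$ does not increase $W(t)/t$. ∎

In the upper-bound proofs of Sec. 4, we choose the time unit so that $t^*=1$. With $n_i=\lceil1/T_i\rceil$, this gives

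$$1\le D<2,\qquad T_i\ge1/n_i,\qquad s=\sum_in_iC_i. \tag{3}$$

For lower bounds on arbitrary safe tests, we need task sets in which $\tau_k$ is the bottleneck. We call $\mathbf C$ *critical* if $s_h(\mathbf C)\le s(\mathbf C)$ for all $h<k$. It is *strictly critical* if all these inequalities are strict.

**Lemma 2.** *If $L$ is a form of a safe test and $\mathbf C$ is critical, then $L(\mathbf C)\ge s(\mathbf C)$.*

**Proof.** Suppose first that $\mathbf C$ is positive and strictly critical. At speeds slightly below $s$, the higher-priority tasks are schedulable and $\tau_k$ is not. The test must reject, so $L(\mathbf C)\ge s(\mathbf C)$.

Every critical vector is a limit of such vectors: increase $C_k$ slightly, and then increase the other entries by much less. The claim follows by continuity. ∎

A vector with $U_i=1$ and all other entries zero is critical, with $s=1$. Thus every form of a safe test, written as $L=\sum_ic_iU_i$, satisfies

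$$c_i\ge1\quad\text{for all }i. \tag{4}$$

## 4 Loss of the Last-Release Points

Let $t_i=\lfloor D/T_i\rfloor T_i$ for $i\le k$, and let $P=\{t_1,\dots,t_k\}$. The k²U test makes two approximations. It inspects only $P$, and it charges all jobs of $\tau_i$ released before $t_i$ at every point. The following examples show the effect of the first approximation alone and of both together.

**Example 1.** Take periods $(3,\,6+\varepsilon,\,9)$ with small $\varepsilon>0$, and $\mathbf C=(1,3,0)$. Since $s_1=1/3$ and $W(6)=5$, speed $5/6$ suffices. However, $P=\{6+\varepsilon,9\}$, with $W(6+\varepsilon)=6$ and $W(9)=9$. The point test on $P$ needs speed $6/(6+\varepsilon)$. ∎

**Example 2.** Take periods $(21,35,105,147)$ and $\mathbf C=(6,7,35,0)$. Speed $W(105)/105=86/105$ suffices. At the points $105$, $140$, and $147$, the smallest left-hand sides of Eq. (2) are $105$, $140$, and $147$. The k²U test therefore loses at least $105/86>1.22$. ∎

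### 4.1 Exact Demand at the $k$ Points

**Theorem 1.** *For every $k\ge3$, the worst-case loss of the point test on $P$ is $6/5$.*

**Proof.** Example 1 gives the lower bound. For $k>3$, add tasks with period $3$ and execution time $0$.

For the upper bound, assume Eq. (3) and let $P^+=P\cap[1,D]$. This set contains $D$. Call the tasks with $n_i=n$ *class $n$*. Let $e_n(t)$ be the maximum of $\lceil t/T_i\rceil/(nt)$ over class $n$, or $0$ if the class is empty. Then

$$\frac{W(t)}t\le\sum_ie_{n_i}(t)\,n_iC_i .$$

It suffices to find a probability distribution on $P^+$ under which every $e_n$ has mean at most $6/5$. For $t\ge1$,

$$e_n(t)\le\frac{\lceil nt\rceil}{nt}\le1+\frac1n, \tag{5}$$

so only the classes $n\le4$ need attention.

**[Step 1:]** Let $a=\min P^+$. If $t_i\ge a$, then $\lceil a/T_i\rceil\le\lfloor D/T_i\rfloor\le\lfloor n_iD\rfloor$. Otherwise $t_i<1$, so $\tau_i$ has no release in $[1,D]$, and $\lceil a/T_i\rceil=n_i$. Together with Eq. (5), this gives

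$$e_n(a)\le\min\{\lfloor nD\rfloor,\,n+1\}/n. \tag{6}$$

**[Step 2:]** Fix a class $m$ and let $q=\lfloor mD\rfloor$. We find a point $b_m\in P\cap[q/m,D]$ with $e_m(b_m)\le1$.

If the shortest period $T$ in class $m$ satisfies $\lfloor D/T\rfloor=q$, take $b_m=qT$. Otherwise every task of the class has $\lfloor D/T_i\rfloor<q$, and we take $b_m=D$. In both cases $b_m\ge q/m$, and $\lceil b_m/T_i\rceil\le q$ throughout the class.

**[Step 3:]** If $D<5/4$, the point $a$ alone suffices by Eq. (6). If $D\ge5/3$, the point $D$ alone suffices, since $e_n(D)\le2/D$. In the remaining cases, we mix $a$ with one point $b$, as in the following table. Its entries come from Eqs. (5) and (6) and Step 2.

| $D$ | $b$ | bounds on $e_1,\dots,e_4$ at $a$ | bounds on $e_1,\dots,e_4$ at $b$ | probability of $b$ |
|---|---|---|---|---|
| $[5/4,4/3)$ | $b_4$ | $1,\ 1,\ 1,\ 5/4$ | $8/5,\ 6/5,\ 16/15,\ 1$ | $1/3$ |
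| $[4/3,3/2)$ | $b_3$ | $1,\ 1,\ 4/3,\ 5/4$ | $3/2,\ 9/8,\ 1,\ 9/8$ | $2/5$ |
| $[3/2,5/3)$ | $b_2$ | $1,\ 3/2,\ 4/3,\ 5/4$ | $4/3,\ 1,\ 10/9,\ 7/6$ | $3/5$ |

In each row, all four means are at most $6/5$. ∎

### 4.2 The k²U Test

The worst case of Eq. (2) depends on how $D/t^*$ is approximated from below by fractions. We describe it with the Stern–Brocot subdivision.

Start with the interval $[1/1,2/1)$. Repeatedly split an interval $[q/m,Q/M)$ at its mediant $(q+Q)/(m+M)$ into two half-open intervals. It is classical that every interval obtained satisfies $Qm-qM=1$, and that every rational in $[1,2)$ eventually becomes a left endpoint.

**Definition 3.** The *chain* of a rational $r\in[1,2)$ is the sequence $1=r_1<\dots<r_\ell=r$ of the distinct left endpoints of the intervals that contain $r$. With $r_j=q_j/m_j$ in lowest terms, let

$$\sigma(r)=1-\sum_{j=2}^{\ell}\frac{r_{j-1}}{m_j},\qquad \Psi(r)=\frac{\sigma(r)}r+\sum_{j=2}^\ell\frac1{m_j},\qquad \kappa=\frac1{\inf_r\Psi(r)} .$$

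Consecutive members of a chain satisfy $q_{j+1}m_j-q_jm_{j+1}=1$. Hence $r_{j+1}-r_j=1/(m_jm_{j+1})$, and

$$\sigma(r_{j+1})=\sigma(r_j)-\frac{r_j}{m_{j+1}},\qquad \Psi(r_{j+1})=\Psi(r_j)-\frac{\sigma(r_{j+1})}{q_jq_{j+1}} . \tag{7}$$

**Theorem 2.** *Over all $k$ and all periods, the worst-case loss of the k²U test in Eq. (2) is $\kappa$. Moreover, $1.226<\kappa<1.227$, and no task set attains the ratio $\kappa$.*

**Proof.** The numerical bounds are proved in Appendix A. Writing $[\cdot]$ for an indicator, define for $0<t\le D$

$$\hat W(t)=\sum_{i\le k}\Big(\lfloor D/T_i\rfloor+[t_i<t]\Big)C_i=\sum_{i\le k}\max\big\{\lfloor D/T_i\rfloor,\lceil t/T_i\rceil\big\}\,C_i .$$

The least speed at which Eq. (2) accepts is $\hat s=\min_{0<t\le D}\hat W(t)/t$.

**[Step 1: Upper bound.]** Assume Eq. (3), and let $p_i=\lfloor n_iD\rfloor$. The second expression for $\hat W$ is non-increasing in each $T_i$. Since $T_i\ge 1/n_i$,

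$$\hat W(t)\le\sum_i\big(p_i+[p_i/n_i<t]\big)C_i. \tag{8}$$

Let $r=\max_ip_i/n_i$, a rational in $[1,D]$. Take its chain, and put $\theta_j=m_jr-q_j$. Each $r_{j+1}$ is the mediant of $r_j$ and some $Q/M>r$, so $\theta_{j+1}=\theta_j+Mr-Q<\theta_j$. Thus

$$1>\theta_1>\dots>\theta_\ell=0 .$$

There is therefore a random variable $X$ with values in $\{r_1,\dots,r_\ell\}$ and $\Pr(X>r_j)=\theta_j$. Its mean is

$$\mathbb E X=1+\sum_{j<\ell}\theta_j(r_{j+1}-r_j)=1+\sum_{j<\ell}\frac{r-r_j}{m_{j+1}}=r\,\Psi(r).$$

We claim that $\Pr(X>p/n)\le nr-p$ for every fraction $p/n\in[1,r]$. If $p/n=r$, both sides vanish. If $r_j\le p/n<r_{j+1}$, the integers $x=nq_{j+1}-pm_{j+1}\ge1$ and $y=pm_j-nq_j\ge0$ satisfy

$$(n,p)=x\,(m_j,q_j)+y\,(m_{j+1},q_{j+1}).$$

Hence $nr-p=x\theta_j+y\theta_{j+1}\ge\theta_j=\Pr(X>p/n)$.

By the claim and Eq. (8), we have $\mathbb E\hat W(X)\le\sum_in_irC_i=rs$. Also, $\hat W(X)\ge\hat sX$. Therefore

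$$\hat s\le s/\Psi(r)\le\kappa s. \tag{9}$$

**[Step 2: The infimum.]** Along a chain, $\sigma$ decreases from $\sigma(1)=1$. By Eq. (7), cutting the chain at its last member with positive $\sigma$ does not increase $\Psi$. So the infimum may be taken over the rationals with $\sigma(r)>0$.

The chain of such an $r$ can be extended by one fraction with an arbitrarily large denominator. For a large denominator, $\sigma$ stays positive and $\Psi$ strictly decreases. Hence the infimum is not attained, and by Eq. (9) no task set attains $\kappa$.

Appendix A shows that $\Psi>0.82$ on $[1,4/3)$, whereas $\inf\Psi<0.82$. We may thus also assume that $r\ge4/3$ and $\Psi(r)<1$. In particular, $m_2\le3$.

**[Step 3: Lower bound.]** For such an $r$, let $D=r$, $k=\ell+1$, and $C_k=0$. For each $j\le\ell$, take a task with period $1/m_j$ and execution time

$$c_j=r_{j+1}-r_j\quad(j<\ell),\qquad c_\ell=\sigma(r)/q_\ell .$$

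Since $0\le\theta_j<1$, we have $\lfloor m_jD\rfloor=q_j$. The last release of this task is thus $r_j$. The definition of $\sigma$ gives $\sum_jq_jc_j=1$, so

$$\hat W(r_j)=1+\sum_{h<j}c_h=r_j\quad\text{for all }j .$$

Therefore $\hat s=1$.

On the other hand, $W(1)=\sum_jm_jc_j=\Psi(r)$. So $s_h\le\Psi(r)$ for the two tasks with periods $1$ and $r$. The other tasks have total utilization

$$\Psi(r)-1/m_2\le\tfrac23\Psi(r)<\Psi(r)\ln2 .$$

RM schedules every task set with utilization at most $v\ln2$ at speed $v$ [11]. Hence the whole system is schedulable at speed $\Psi(r)$, and the loss is at least $1/\Psi(r)$. ∎

Example 2 is this construction for $r=7/5$, with time scaled by $105$.

## 5 Optimal Linear Tests

We now allow any points, and more generally any linear inequalities.

### 5.1 Tests of Size $N$

Let $G_n=\{2^{-i/n}:0\le i<n\}$. The next lemma shows that one safe inequality cannot be accurate for many of these periods.

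**Lemma 3.** *Fix $N\geq 1$. Suppose that $D=1$ and that the periods include $G_n$. Let $L=\sum_ic_iU_i$ be a form of a safe test. If $c_i\le c$ for at least $n/N$ tasks with distinct periods in $G_n$, then $c\ge\rho_N-o(1)$ as $n\to\infty$.*

**Proof.** Take $h=\lceil n/N\rceil$ of these tasks, with periods $x_1<\dots<x_h$, and let $x_{h+1}=2x_1>1$. Give the task with period $x_i$ execution time $x_{i+1}-x_i$. Give all other tasks execution time $0$.

Then $W=x_1$ on $(0,x_1]$, and $W=x_{i+1}$ on $(x_i,x_{i+1}]$. Hence $s=1$. Evaluating the demand at $x_1$ shows that the vector is critical. Lemma 2 gives

$$1\le c\sum_{i=1}^h\Big(\frac{x_{i+1}}{x_i}-1\Big).$$

The $h$ ratios are at least $2^{1/n}$, and their product is $2$. The sum is convex in their logarithms, so it is largest when all but one of them equal $2^{1/n}$. It is thus at most

$$(h-1)(2^{1/n}-1)+2^{1-(h-1)/n}-1,$$

which tends to $1/\rho_N$. ∎

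**Theorem 3.** *Fix $N\ge1$, and let the number of tasks be unrestricted.*

*(a) The least worst-case loss of point tests of size $N$ is $2^{1/N}$. It is achieved by the points $g_j=2^{-j/N}D$, for $0\le j<N$.*

*(b) The least worst-case loss of safe linear tests of size $N$ is $\rho_N$. With $g_N=D/2$, it is achieved by the forms*

$$L_j=\rho_N\left(\Big(\frac2{g_{j-1}}-\frac1{g_j}\Big)W(g_j)+\int_{g_j}^{g_{j-1}}\frac{W(t)}{t^2}\,dt\right),\qquad1\le j\le N .$$

**Proof.** By Lemma 1, $t^*\in[g_j,g_{j-1}]$ for some $j\in\{1,\dots,N\}$.

(a) We have $W(g_j)/g_j\le W(t^*)/g_j\le2^{1/N}s$. If $j=N$, the point $g_0=2g_N$ does at least as well. This proves the upper bound.

For the lower bound, take the periods $G_n$ and any $N$ points. By doubling, we may assume that the points lie in $(1/2,1]$. Map points and periods to a circle by $t\mapsto\log_2t\bmod1$. If only the task with period $T$ has positive utilization, equal to $1$, then $W(t)/t=2^d$. Here $d\in[0,1)$ is the forward distance from $t$ to $T$ on the circle.

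Some gap between consecutive test points has length at least $1/N$. For $n>N$, the last period strictly before the end of this gap has $d\ge1/N-1/n$ for every test point. Now let $n\to\infty$.

(b) For any index $j$, write $a=g_j$ and $b=g_{j-1}$. The weights in $L_j$ are non-negative, and $W(t)\ge st$. Hence

$$L_j\ge\rho_N\,s\,\big(2a/b-1+\ln(b/a)\big)=s,$$

so the test is safe.

Now take the index with $t^*\in[a,b]$. We have $W\le W(t^*)$ on $[a,t^*]$ and, by Lemma 1, $W\le2W(t^*)$ on $[t^*,b]$. Therefore

$$L_j\le\rho_NW(t^*)\left(\Big(\frac2b-\frac1a\Big)+\Big(\frac1a-\frac1{t^*}\Big)+2\Big(\frac1{t^*}-\frac1b\Big)\right)=\rho_Ns .$$

For the lower bound, take the periods $G_n$ and a safe test of size $N$ with loss $\Lambda$. The single-task vectors show that, for each task $\tau_i$, some form has $c_i\le\Lambda$. One form does so for at least $n/N$ tasks. Lemma 3 gives $\Lambda\ge\rho_N-o(1)$. ∎

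**Remarks.** We have $\rho_3<1.222<\kappa$ and $2^{1/4}<1.19<6/5$. In the worst case, three inequalities are thus more accurate than the $k$ inequalities of Eq. (2). Likewise, four fixed fractions of the deadline, which can be checked in $O(k)$ operations, are more accurate than all $k$ last releases. These comparisons do not imply dominance on individual task sets.

### 5.2 Systems with Few Tasks

The lower bounds in Theorem 3 use far more tasks than inequalities. They say nothing about tests of size $k$, or of size polynomial in $k$, which might be expected to profit from knowing the periods. The next theorem shows that, to first order, no test of size $2^{o(k)}$ does so in the worst case. Its proof is in Appendix B.

**Theorem 4.** *For every $\varepsilon>0$, there is an $N_0$ with the following property. If $N\ge N_0$ and $k\ge70\log_2N$, then there are $k$ periods for which every safe linear test of size $N$ has loss at least $1+(\ln2-\varepsilon)/N$.*

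Combining this with Theorem 3(a) gives the following corollary.

**Corollary 1.** *For $k$ tasks, the least worst-case loss of safe linear tests of size $k$ is $1+(\ln2+o(1))/k$. As $\varepsilon\to0$ with $k\ge70\log_2(1/\varepsilon)$, the least size that guarantees loss at most $1+\varepsilon$ for all periods is $(\ln2+o(1))/\varepsilon$.*

### 5.3 Exact Tests

Define $\mathcal P_0(t)=\{t\}$ and $\mathcal P_i(t)=\mathcal P_{i-1}(t)\cup\mathcal P_{i-1}(\lfloor t/T_i\rfloor T_i)$. By [1], [12], the system is schedulable at unit speed if and only if, for each $h$, some $t\in\mathcal P_{h-1}(T_h)$ satisfies $W_h(t)\le t$. So there is always an exact point test of size at most $2^{k-1}$.

**Theorem 5.** *For every $k$, there are $k$ periods for which every exact linear test has size at least $2^{k-1}$.*

**Proof.** Call $p\in(0,D]$ *essential* if it is the unique minimizer of $W(t)/t$ for some strictly critical vector, called its *witness*. On an open set of positive vectors near the witness, an exact test satisfies $\min_jL_j=s=W(p)/p$. Finitely many hyperplanes cannot cover an open set, so some $L_j$ is identically $W(p)/p$. The coefficient of $C_k$ in this form is $1/p$. Hence distinct essential points need distinct forms.

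For $k=1$, the point $D$ is essential. We show that adding a highest-priority task can double the number of essential points. Let $E$ be the current set of such points, with witnesses scaled to $s=1$. Choose a new shortest period $z$ that divides no $p\in E$ and is small enough for the following conditions to hold for every $p\in E$ and its witness:

- The points $p'=\lfloor p/z\rfloor z$ are distinct and lie outside $E$.
- The point $p'$ is the unique minimizer of $W(t)/t$ among the multiples of $z$ in $(0,D]$.
- For each old higher-priority task $\tau_h$, we have $W_h(t)<t$ at some multiple $t\le T_h$ of $z$.

The second condition holds for small $z$ because $W$ is constant on some interval $(p^-,p]$, and $W(t)/t$ is bounded away from $1$ outside this interval. The third holds because $s_h<1$ and $W_h$ is non-decreasing.

Each $p$ remains essential if the new task gets execution time $0$. For $p'$, multiply the witness of $p$ by a small $\mu>0$, and give the new task utilization $1-\mu$. The new demand ratio is

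$$\mu\,\frac{W(t)}t+(1-\mu)\,\frac{z\lceil t/z\rceil}t\ \ge\ 1 .$$

There are finitely many candidate minimizers, and the second fraction equals $1$ only at multiples of $z$. For small $\mu$, the unique minimizer is therefore $p'$. The new task needs speed $1-\mu<1$. By the third condition, every other higher-priority task also needs speed below $1$. So the vector is strictly critical, and $p'$ is essential. ∎

## 6 Applications to the k²U Framework

### 6.1 Other Choices of the Parameters

The general $k$-point effective test [4, Definition 1] checks, for some ordering of the higher-priority tasks, whether

$$\exists j\le k:\qquad C_k+\sum_{i<k}\alpha_it_iU_i+\sum_{i<j}\beta_it_iU_i\le t_j. \tag{10}$$

The positive parameters $t_i$, $\alpha_i$, and $\beta_i$ are left to the user. By Corollary 1, the loss of $k$ well-chosen inequalities tends to $1$. This is impossible for inequalities of the form (10).

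**Theorem 6.** *For every sufficiently large $k$, there are $k$ periods for which every safe test of the form (10), with ordering and parameters determined by the periods, has loss greater than $1.07$.*

**Proof.** Let $n=k-1$. Take the periods $G_n$ and one more period $z=1/n$. Divide the left-hand side of inequality $j$ by $t_j$, and let $c_{j,T}$ be the resulting coefficient of the utilization of the task with period $T$. For each $T$, the product $t_jc_{j,T}$ is non-decreasing in $j$ and takes at most two values.

Let $\Lambda$ be the loss, and let $B=2\Lambda(1+z)-1$. For $T\in G_n$, give utilization $1/2$ to each of the tasks with periods $z$ and $T$, and $0$ to the others. This system is schedulable at speed $1+z$. Hence some index $j=j(T)$ satisfies

$$c_{j,z}+c_{j,T}\le2\Lambda(1+z).$$

By Eq. (4), both coefficients lie in $[1,B]$.

At least $n/2$ periods $T$ share the same value of $t_{j(T)}c_{j(T),z}$. Let $j_0$ be the least of their indices. For each of these periods, with $j=j(T)$,

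$$c_{j_0,T}\le c_{j,T}\,\frac{t_j}{t_{j_0}}=c_{j,T}\,\frac{c_{j_0,z}}{c_{j,z}}\le B^2 .$$

Lemma 3 gives $B^2\ge\rho_2-o(1)$. Thus $\Lambda\ge(1+\sqrt{\rho_2})/2-o(1)$, and $(1+\sqrt{\rho_2})/2>1.073$. ∎

### 6.2 Other Task Models

The upper bounds in Theorems 1–3 are statements about the function $W$ alone. Their proofs use neither the RM order nor the schedulability of the higher-priority tasks. They therefore apply to every condition

$$\exists t\in(0,D]:\qquad A+\sum_i\lceil t/T_i\rceil B_i\le t,\qquad A,B_i\ge0,$$

after the terms with $T_i\ge D$ have been absorbed into $A$.

This covers Eq. (1) under any priority order. It also covers the conditions from which [4] derives its $k$-point tests for arbitrary deadlines, and for DAG and self-suspending tasks under global RM. These conditions are only sufficient. For them, the factors $6/5$, $\kappa$, $2^{1/N}$, and $\rho_N$ bound the increase in the minimum ratio of demand to time. They do not bound the distance to exact schedulability.

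## 7 Conclusion

Relative to exact uniprocessor RM analysis, the successive approximations in k²U have worst-case losses $6/5$ after selecting the points, $\kappa=1.226\ldots$ after simplifying the demand, and $1/\ln2$ after eliminating the periods. Among all safe linear tests determined by the periods, the best loss with $N$ inequalities is $\rho_N$, and exactness takes $2^{k-1}$ inequalities in the worst case.

We have not determined the best worst-case loss within the form (10), which lies between $1.07$ and $\kappa$. The optimal size for loss $1+\varepsilon$ when $k<70\log_2(1/\varepsilon)$ also remains open in general.

## Appendix A: Bounds on $\kappa$

The chain of $36/25$ is $1,\ 4/3,\ 7/5,\ 10/7,\ 23/16,\ 36/25$. It has $\sigma=149/2800$ and

$$\Psi=\frac{149}{2800}\cdot\frac{25}{36}+\frac13+\frac15+\frac17+\frac1{16}+\frac1{25}<0.81565 .$$

Hence $\kappa>1.226$.

For the upper bound, let $r$ lie in an interval $[q/m,Q/M)$ of the subdivision. The chain of $r$ passes through $q/m$. Along the rest of the chain, $\sigma$ decreases, and the terms $1/(q_jq_{j+1})=1/r_j-1/r_{j+1}$ sum to less than $1/(qQ)$. By Eq. (7),

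$$\Psi(r)\ge\Psi(q/m)-\frac{\max\{\sigma(q/m),0\}}{qQ}. \tag{11}$$

The following intervals of the subdivision partition $[1,2)$. The values of $\sigma$ and $\Psi$ at each left endpoint follow from those at its predecessor in the chain by Eq. (7). Decimals are rounded down.

| interval | predecessor | $\sigma$ | $\Psi$ | bound (11) |
|---|---|---|---|---|
| $[1,6/5)$ | none | $1$ | 1 | 0.8333 |
| $[6/5,5/4)$ | $1$ | $4/5$ | 0.8666 | 0.8400 |
| $[5/4,9/7)$ | $1$ | $3/4$ | 0.8500 | 0.8333 |
| $[9/7,4/3)$ | $5/4$ | $4/7$ | 0.8373 | 0.8214 |
| $[4/3,11/8)$ | $1$ | $2/3$ | 0.8333 | 0.8181 |
| $[11/8,7/5)$ | $4/3$ | $1/2$ | 0.8219 | 0.8154 |
| $[7/5,17/12)$ | $4/3$ | $2/5$ | 0.8190 | 0.8156 |
| $[17/12,10/7)$ | $7/5$ | $17/60$ | $49/60$ | 0.8150 |
| $[10/7,23/16)$ | $7/5$ | $1/5$ | 0.8161 | 0.8153 |
| $[23/16,13/9)$ | $10/7$ | $31/280$ | 0.8157 | 0.8153 |
| $[13/9,16/11)$ | $10/7$ | $13/315$ | 0.8158 | 0.8156 |
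| $[16/11,3/2)$ | $13/9$ | $-104/1155$ | 0.8163 | 0.8163 |
| $[3/2,11/7)$ | $1$ | $1/2$ | 0.8333 | 0.8181 |
| $[11/7,8/5)$ | $3/2$ | $2/7$ | 0.8246 | 0.8214 |
| $[8/5,5/3)$ | $3/2$ | $1/5$ | 0.8250 | 0.8200 |
| $[5/3,2)$ | $3/2$ | $0$ | 0.8333 | 0.8333 |

Thus $\Psi\ge0.815$ everywhere, and $\kappa\le1/0.815<1.227$. The first four rows show that $\Psi>0.82$ on $[1,4/3)$.

## Appendix B: Proof of Theorem 4

We build one set of periods and $N+1$ schedulable execution-time vectors, such that no safe inequality is accurate for two of them.

Let $D=1$, fix $\delta\in(0,1/10]$, and let $N$ be large. Put

$$\lambda=\frac1N\ln\frac2{1+\delta},\qquad\eta=\frac{\delta\lambda}4,\qquad d_i=\frac{8^{-i}}{\lceil130/\delta\rceil},\qquad S_i=64d_i .$$

The *targets* are the $N+1$ numbers $\frac{1+\delta}2e^{j\lambda}$, for $0\le j\le N$. They lie in $[\frac{1+\delta}2,1]$.

Let $\ell$ be the largest index with $d_\ell\ge8\lambda/\delta$, and let $\gamma=d_\ell$. For large $N$, we have $1\le\ell\le\log_8N$ and $1\le\gamma/\eta<256/\delta^2$.

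**[Step 1: The periods.]** Level $0$ consists of the multiples of $d_0$ in $(1/2,1]$. The task with period $1$ is $\tau_k$.

For $1\le i\le\ell$, level $i$ consists of the periods $1/\omega$, where $\omega$ runs from $1/S_i-2$ to $1/S_i$ in steps of $\zeta_i$. Here $\zeta_i=1/100$ for $i<\ell$, and $\zeta_\ell=1/\lceil96\gamma/\eta\rceil$. Since $S_i\le1/6$ for $i\ge 1$, the periods of level $i$ lie in $[S_i,\frac32S_i]$.

There are at most $201\log_8N+O(\delta^{-2})$ periods, which is at most $70\log_2N$ for large $N$. To reach $k$ tasks, add highest-priority tasks whose execution times will always be $0$.

For a target $x$, we select at each level $i$ a period $P_i$ and an integer $m_i\geq 1$ such that the release $u_i=m_iP_i$ satisfies

$$x\le u_i\le x+d_i,\qquad u_\ell\le x+\eta .$$

At level $0$, take the least period that is at least $x$, and $m_0=1$. At level $i\ge1$, the products $\omega x$ cross an interval of length at least $1$ in steps of at most $\zeta_i$. So $m-\zeta_i\le\omega x\le m$ for some $\omega$ and some integer $m$. Then $0\le m/\omega-x\le96\zeta_id_i$, as required.

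**[Step 2: One vector per target.]** Let $w_0=2^{-\ell}$, and let $w_i=2^{i-1-\ell}$ for $1\le i\le\ell$. These weights sum to $1$ and satisfy

$$\sum_{j<i}w_j=w_i\ \ (i\ge1),\qquad\sum_{j>i}w_jd_j\le\frac{w_id_i}3,\qquad w_id_i\ge\frac\gamma2 . \tag{12}$$

The vector $\mathbf C^x$ gives the selected task of level $i$ execution time $w_ix/m_i$, which is at most $w_iP_i$. All its other entries are $0$. Its demand $W^x$ satisfies

$$E^x(t):=W^x(t)-t=\sum_iw_iX_i(t),\qquad X_i(t)=\Big\lceil\frac t{P_i}\Big\rceil\frac x{m_i}-t .$$

Since $u_i-P_i<x\le u_i$, we have $E^x(x)=0$. For $0<t\le1$, we use three estimates:

- We always have $X_i(t)\ge t(x/u_i-1)\ge-2d_i$. By Eq. (12), the levels $j>i$ together contribute at least $-w_id_i$ to $E^x(t)$.
- If $t>u_i-P_i$, then $X_i(t)\ge x-t$.
- If $t>u_i$, then $X_i(t)\ge x-t+x/m_i\ge x-t+P_i/2$. For $i=0$, the middle expression is $2x-t\ge\delta$.

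In particular,

$$E^x(t)\ge w_0(\delta-d_0)\qquad\text{for }u_0<t\le1 . \tag{13}$$

We claim that

$$E^x(t)\ge\begin{cases}\min\{x-t,\gamma\},&0<t\le x,\\ -\eta,&x<t\le x+\eta,\\ \gamma,&x+\eta<t\le1.\end{cases} \tag{14}$$

The middle case follows from the monotonicity of $W^x$.

For $t\le x$, let $i$ be the largest index such that $t>u_j-P_j$ for all $j\le i$. It exists because $u_0=P_0$. If $i=\ell$, then $E^x(t)\ge x-t$. Otherwise $x-t\ge P_{i+1}-d_{i+1}\ge7d_i$, and so

$$E^x(t)\ge7w_id_i-w_id_i\ge\gamma .$$

For $t>x+\eta$, let $i$ be the least index with $t>u_i$. If $i=0$, Eq. (13) gives $E^x(t)\ge2w_0d_0\ge\gamma$. Otherwise $t-x\le d_{i-1}=8d_i$. The levels $j<i$, level $i$, and the levels $j>i$ then give

$$E^x(t)\ge-8w_id_i+(32-8)w_id_i-w_id_i\ge\gamma .$$

This proves Eq. (14).

**[Step 3: Mixing two targets.]** Let $x<y$ be targets, let $\mu=\delta/4$, and let $\mathbf C=\mu\mathbf C^x+(1-\mu)\mathbf C^y$. We show that

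$$s(\mathbf C)\ge1+(1-2\delta)\lambda . \tag{15}$$

If $t\le x+\eta$, then

$$\frac yt\ge\frac{1+\lambda}{1+2\eta}\ge1+\lambda-4\eta=1+(1-\delta)\lambda .$$

By Eq. (14) and $\gamma\ge\lambda$, we have $E^y(t)\ge(1-\delta)\lambda t$. Since $x\ge1/2$, Eq. (14) also gives $E^x(t)\ge-2\eta t$. Hence $W(t)-t\ge(1-2\delta)\lambda t$.

If $x+\eta<t\le1$, then $W(t)-t\ge\mu\gamma-\eta\ge2\lambda-\eta\ge\lambda t$. This proves Eq. (15).

**[Step 4: The higher-priority tasks.]** Consider $\mu\mathbf C^x+(1-\mu)\mathbf C^y$ for targets $x\le y$. The case $x=y$ is the vector $\mathbf C^x$ itself.

For a task of level $i\ge1$, evaluate its demand at $t=S_i$. Only the levels $j\ge i$ contribute. By Eq. (12), the demand is at most

$$\tfrac32w_iS_i+\sum_{j>i}w_j\big(S_i+\tfrac32S_j\big)\le(1-w_i)S_i+\tfrac12w_iS_i+\tfrac12w_iS_i=S_i .$$

So $s_h\le1$ for these tasks.

At any time $t$, the levels $j\ge1$ contribute at most $(1-w_0)t+32w_0d_0$ to the demand. Let $Q$ be the level-$0$ period selected for $y$. The one selected for $x$ is at most $Q$. For a level-$0$ task with period below $Q$, the demand at $t=1/2$ is at most

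$$(1-w_0)/2+32w_0d_0+\mu w_0\le1/2 .$$

So $s_h\le1$ for these tasks as well.

Every task with period at least $Q$ has $W_h=W$. At $t=Q$, level $0$ contributes at most $w_0(2\mu x+(1-\mu)y)\le w_0(Q+\mu)$. Since $Q>1/2$ and $d_0\le\delta/130$,

$$W(Q)/Q\le1+w_0(64d_0+2\mu)\le1+w_0(\delta-d_0).$$

By Eq. (13), applied to both targets, no $t\in(Q,1]$ has a smaller ratio. Hence $s_h=s$ for these tasks.

For $x=y$, we have $s\le1$ because $E^x(x)=0$. So $\max_hs_h(\mathbf C^x)\le1$. For $x<y$, we have $s>1$ by Eq. (15), so the mixture is critical.

**[Step 5: Counting.]** Consider a safe test of size $N$ with loss $\Lambda$. For each of the $N+1$ targets $x$, some form is at most $\Lambda$ at $\mathbf C^x$. Two targets therefore share such a form $L$. By linearity, $L(\mathbf C)\le\Lambda$ at their mixture $\mathbf C$. Lemma 2 and Eq. (15) give

$$\Lambda\ge s(\mathbf C)\ge1+\frac{1-2\delta}N\,\ln\frac2{1+\delta} .$$

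Choosing $\delta$ small enough in terms of $\varepsilon$ proves the theorem. ∎
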